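# The Exact Number of Components in the Equivalence between Rate Distortion and Mixture Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood estimation of a $k$-component exponential family mixture is known to be equivalent to Bregman rate distortion with $k$ reproduction letters. For every one-parameter exponential family and every compact interval of means, we determine the least $k$ for which this mixture problem solves the *unrestricted* rate distortion problem for all sources on the interval. It is the largest degree of an orthogonal polynomial, of some member of the family, whose zeros all lie in the interior of the interval. For Gaussian components of variance $\sigma^2$, data of range at most $\Delta$ can require $k$ components if and only if $\Delta/\sigma$ exceeds twice the largest zero of the $k$-th Hermite polynomial. We also obtain the exact worst-case alphabet size at a given squared error, a growth law in terms of Fisher length, and a bound along lines for vector sources.

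## 1. Introduction

Maximum likelihood mixture estimation (MLME) is a basic tool of unsupervised learning, and it has an interpretation as lossy compression. Banerjee et al. (2004, Theorem 5) showed that MLME with $k$ components from an exponential family is equivalent to the rate distortion problem for the associated Bregman divergence, restricted to $k$ reproduction letters. To reach the rate distortion function itself, $k$ must be large enough, and they assume that the right value is known. Later work shows that a finite $k$ suffices for bounded scalar sources and analytic divergences (Zou et al., 2027). For samples from a one-parameter family, Polyanskiy and Wu (2020) bound $k$ in terms of the extreme observations. Their bound has order $\Delta^2/\sigma^2$ for Gaussian components of variance $\sigma^2$ and data of range $\Delta$.

In this paper, we replace such bounds by an exact formula. Let $K$ be the least number of components for which MLME solves the unrestricted problem for every source on $[a,b]$. Our equivalence theorem (Theorem 2) states that

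$$K=\max\{k:\ \text{the $k$-th orthogonal polynomial of some member of the family has all its zeros in }(a,b)\}.$$

With fewer components, the equivalence fails on a finite sample. For Gaussian components, a second, third, fourth and fifth component can be needed exactly when $\Delta/\sigma$ exceeds

$$2,\qquad 2\sqrt3,\qquad 2\sqrt{3+\sqrt6},\qquad 2\sqrt{5+\sqrt{10}},$$

respectively, and $K\sim\Delta^2/(16\sigma^2)$ for large ranges. The main step of the proof shows that, on the shortest interval that allows a given number of zeros in the optimality condition, those zeros must coalesce. The condition then becomes a Gaussian quadrature rule.

We also study the trade-off between alphabet size and distortion. For squared error we solve it exactly. For the six families with quadratic variance, we express the growth of $K$ through the Fisher length of $[a,b]$. On short intervals, we show that the Hermite thresholds govern every smooth Bregman divergence.

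We first fix notation. Let $S\subseteq\mathbb R$ be an open interval and let $\phi\in C^\infty(S)$ satisfy $\phi''>0$. Its *Bregman divergence* is $d_\phi(z,y)=\phi(z)-\phi(y)-(z-y)\phi'(y)$, and $\psi$ denotes its Legendre conjugate. Squared error arises from $\phi(z)=z^2$, and Itakura-Saito distortion from $\phi(z)=-\log z$. Except in Section 4.1, a *source* is a probability measure $P$ on a fixed interval $[a,b]\subset S$ with $a<b$. Logarithms are natural, and zeros are counted with multiplicity unless they are called distinct.

## 2. Reproduction Alphabets for Bregman Divergences

For a source $Z\sim P$ and a multiplier $\beta>0$, the rate distortion problem is

$$\min\ \{I(Z;\hat Z)+\beta E[d_\phi(Z,\hat Z)]\},\tag{2.1}$$

where the minimum is over all channels with output $\hat Z\in S$. We call the law of $\hat Z$ under a minimizer an *optimal law*. Define

$$K=\sup\{|\operatorname{supp}Q|:\ Q\text{ is an optimal law for some source on }[a,b]\}.$$

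For a probability measure $Q$ on $S$, put

$$g_Q(z)=\int e^{-\beta d_\phi(z,y)}Q(dy),\qquad F(Q)=-\int\log g_Q\,dP,\qquad c_Q(y)=\int\frac{e^{-\beta d_\phi(z,y)}}{g_Q(z)}P(dz).$$

We use the classical optimality conditions, which hold for compactly supported vector sources as well.

**Lemma 1 (Csiszár, 1974; see also Zou et al., 2027, Lemma 2)** *The value of (2.1) is $\min F$, and the optimal laws are the minimizers of $F$. A law $Q$ is optimal if and only if $c_Q\le1$ on $S$. In that case $c_Q=1$ on $\operatorname{supp}Q$, and the corresponding optimal channel is $e^{-\beta d_\phi(z,y)}Q(dy)/g_Q(z)$.*

Moving a point $y\notin[a,b]$ to the nearest endpoint strictly decreases $d_\phi(z,y)$ for all $z\in[a,b]$. Hence optimal laws are supported in $[a,b]$, and it suffices to check $c_Q\le 1$ there. Optimal laws exist by weak compactness.

We pass to the natural parameter $\theta=\beta\phi'(y)$, with inverse $y(\theta)$, and set

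$$J=[\beta\phi'(a),\beta\phi'(b)],\qquad M(\theta)=e^{\beta\psi(\theta/\beta)}=e^{\theta y(\theta)-\beta\phi(y(\theta))}.$$

Then

$$e^{-\beta d_\phi(z,y(\theta))}=e^{-\beta\phi(z)}\frac{e^{\theta z}}{M(\theta)},\qquad \frac{M'(\theta)}{M(\theta)}=y(\theta).\tag{2.2}$$

For a finite positive measure $\nu$ on $[a,b]$, write

$$L_\nu(\theta)=\int e^{\theta z}\nu(dz),\qquad f_\nu=M-L_\nu.$$

The *dual measure* of $(P,Q)$ is $\nu=e^{-\beta\phi}g_Q^{-1}P$. It has the same support as $P$, and $c_Q(y(\theta))=L_\nu(\theta)/M(\theta)$. If $Q$ is optimal, then $f_\nu\ge0$ on the open interval $\beta\phi'(S)$. Thus every support point of $Q$ gives a zero of $f_\nu$ in $J$ of multiplicity at least two.

To count these zeros, define a linear functional on real polynomials by

$$\Lambda_\theta[p]=\frac{(p(\partial)M)(\theta)}{M(\theta)},\qquad \partial=\frac{d}{d\theta}.$$

When $M$ is a Laplace transform, $\Lambda_\theta$ is an expectation. For now we assume only a finite amount of positivity:

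$$(\mathrm H_r)\qquad \Lambda_\theta[p^2]>0\ \text{ for all }\theta\in J\text{ and all nonzero }p\text{ of degree at most }r.$$

Under $(\mathrm H_{k-1})$ there is a unique monic polynomial $\pi_{k,\theta}$ of degree $k$ with $\Lambda_\theta[\pi_{k,\theta}\,p]=0$ whenever $\deg p<k$. Its zeros $x_1,\dots,x_k$ are real and simple, and we call them the *$k$-nodes at $\theta$*. There are weights $w_j>0$ such that

$$\Lambda_\theta[p]=\sum_{j=1}^kw_jp(x_j),\qquad \deg p\le2k-1.\tag{2.3}$$

This is Gaussian quadrature. Its usual proof (Szegő, 1975, Chapter III) uses positivity only on squares of degree at most $2k-2$.

**Theorem 1** *Let $k\ge2$.*

*(a) If $(\mathrm H_{k-1})$ holds and $K\ge k$, then the $k$-nodes at some $\theta\in J$ all lie in $[a,b]$.*

*(b) If $(\mathrm H_k)$ holds, the following are equivalent:*

- *(i) $K\ge k$.*
- *(ii) The $k$-nodes at some $\theta\in J$ all lie in $(a,b)$.*
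- *(iii) Some source with $k$ support points and rational probabilities has a unique optimal law, and this law has exactly $k$ support points.*

### 2.1. Coalescence of Reproduction Letters

The proof of Theorem 1 rests on three lemmas. The first records standard consequences of Rolle's theorem.

**Lemma 2** *(a) Let $t_i$ be distinct reals and let $p_i$ be polynomials, not all zero, with $\deg p_i<n_i$. Then $\sum_ip_i(x)e^{t_ix}$ has at most $\sum_in_i-1$ real zeros.*

*(b) If $(\mathrm H_r)$ holds and $|\operatorname{supp}\nu|\le r$, then $f_\nu$ has at most $2r$ zeros in $J$.*

**Proof:** The operator $\partial-t=e^{tx}\,\partial\,e^{-tx}$ lowers the number of zeros in an interval by at most one. Part (a) follows by induction on $\sum n_i$. For (b), let $p(z)=\prod_{x\in\operatorname{supp}\nu}(z-x)$. Then $p(\partial)^2f_\nu=M\Lambda_\theta[p^2]$ has no zero in $J$, and $p(\partial)^2$ is a product of at most $2r$ such operators. ∎

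Fix $k\ge2$ and assume $(\mathrm H_{k-1})$. Call a measure $\nu$ *rich* if $f_\nu$ has at least $2k-1$ zeros in $J$. By Lemma 2(b), a rich measure has at least $k$ support points.

If $\nu$ is rich, then $f_\nu$ has a zero in the interior of $J$. Indeed, at a multiple zero $\theta$, the number $y(\theta)=L_\nu'(\theta)/L_\nu(\theta)$ is the mean of a nondegenerate law on $[a,b]$, so it lies in $(a,b)$. The endpoints of $J$ therefore contribute at most two zeros, whereas $2k-1\ge3$.

The next lemma says that a rich measure can be moved inward unless its zeros have coalesced.

**Lemma 3** *Let $\nu$ be rich and supported in a closed interval $I\subseteq[a,b]$. Suppose that $f_\nu$ has a zero $\tau\in\operatorname{int}J$ of multiplicity $n\le2k-1$. Then some rich measure is supported in a compact subinterval of $\operatorname{int}I$.*

**Proof:** We preserve $2k-2$ zeros by linear constraints and one more by a sign change. Choose a multiset $T$ of $2k-2$ zeros of $f_\nu$ in $J$ that contains $\tau$ exactly $n-1$ times. This is possible because at least $2k-1-n$ zeros differ from $\tau$.

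Let $n_t$ be the multiplicity of $t$ in $T$. Let $u(z)\in\mathbb R^{2k-2}$ list the functions $z^je^{tz}$, for $t\in T$ and $0\le j<n_t$, and put $c=\int u\,d\nu$. If $\int u\,d\tilde\nu=c$, then $f_{\tilde\nu}$ vanishes on $T$ with these multiplicities.

We claim that $c$ is interior to the convex cone $C$ generated by $\{u(z):z\in\operatorname{int}I\}$. Otherwise, separation gives a vector $\lambda\ne0$ with $\langle\lambda,u\rangle\ge0$ on $I$ and $\langle\lambda,c\rangle\le0$. Then $\langle\lambda,u\rangle$ vanishes on $\operatorname{supp}\nu$. This gives at least $k$ distinct zeros, and those interior to $I$ are multiple. Hence $\langle\lambda,u\rangle$ has at least $2k-2$ zeros, contrary to Lemma 2(a).

Choose a simplex in $C$ with $c$ in its interior, and represent each vertex by a finitely supported measure on $\operatorname{int}I$. We obtain a finite set $E\subset\operatorname{int}I$, a constant $B$ and a neighborhood $U$ of $c$ with the following property. Every point of $U$ equals $\int u\,d\eta$ for a positive measure $\eta$ on $E$ of mass at most $B$.

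Let $\nu_\epsilon$ be the image of $\nu$ under contraction by the factor $1-\epsilon$ toward the midpoint of $I$. Then $c_\epsilon=\int u\,d\nu_\epsilon\to c$ as $\epsilon\to0$. Given $\delta\in(0,1)$, take $0<\epsilon\le\delta$ so small that $(c-(1-\delta)c_\epsilon)/\delta\in U$. Let $\eta$ represent this point, and set

$$\tilde\nu=(1-\delta)\nu_\epsilon+\delta\eta.$$

This measure has compact support in $\operatorname{int}I$ and satisfies $\int u\,d\tilde\nu=c$. Moreover, $f_{\tilde\nu}\to f_\nu$ pointwise as $\delta\to0$.

Put $\omega(\theta)=\prod_t(\theta-t)^{n_t}$. The continuous function $f_\nu/\omega$ changes sign at $\tau$, so it has opposite signs at two points of $J\setminus T$. For small $\delta$, the continuous function $f_{\tilde\nu}/\omega$ has opposite signs at the same two points, and so it vanishes between them. Thus $f_{\tilde\nu}$ has at least $2k-1$ zeros in $J$. ∎

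**Lemma 4** *If a closed interval $I\subseteq[a,b]$ supports a rich measure $\nu$, then the $k$-nodes at some $\theta\in J$ all lie in $I$. If, in addition, $(\mathrm H_k)$ holds and $f_\nu$ has two distinct zeros in $J$, then the $k$-nodes at some $\theta\in J$ all lie in $\operatorname{int}I$.*

**Proof:** Suppose first that $f_\nu$ has a zero $\tau\in J$ of multiplicity at least $2k$. Then integration against $\nu^\tau=e^{\tau z}\nu/M(\tau)$ agrees with $\Lambda_\tau$ up to degree $2k-1$. For a $k$-node $x$ at $\tau$ and $p(z)=\pi_{k,\tau}(z)/(z-x)$, we get

$$\int(z-x)p(z)^2\,\nu^\tau(dz)=0,\qquad \int p^2\,d\nu^\tau=\Lambda_\tau[p^2]>0.\tag{2.4}$$

So $x$ is the mean of a probability measure on $I$, and $x\in I$.

For the general case, we show that there is a shortest closed subinterval of $I$ supporting a rich measure. Take a minimizing sequence of intervals. For each, choose a rich measure $\tilde\nu$ and zeros $t_1\le\dots\le t_{2k-1}$ of $f_{\tilde\nu}$ in $J$. The masses are bounded because $L_{\tilde\nu}(t_1)=M(t_1)$. Along a subsequence, the endpoints and the zeros converge, and the measures converge weakly. Their Laplace transforms then converge on $J$ with all derivatives.

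Vanishing on the chosen multiset is expressed by the divided difference equations

$$f_{\tilde\nu}[t_1,\dots,t_j]=0,\qquad 1\le j\le2k-1.$$

These equations pass to the limit, also when points merge. Hence the limit measure is rich, and it is supported on an interval of minimal length.

Its function $f$ has a zero in $\operatorname{int}J$. By Lemma 3 and minimality, that zero has multiplicity at least $2k$. The first paragraph now proves the first assertion.

For the second assertion, take a zero $\tau\in\operatorname{int}J$ of the original $f_\nu$. If its multiplicity is at most $2k-1$, apply Lemma 3 and then the first assertion. Otherwise $f_\nu$ has at least $2k+1$ zeros, so $|\operatorname{supp}\nu|>k$ by Lemma 2(b). If a node $x$ at $\tau$ were an endpoint of $I$, then $(z-x)p(z)^2$ would have constant sign on $I$ and vanish at only $k$ points. This contradicts (2.4). ∎

**Proof of Theorem 1:** If an optimal law has at least $k$ support points, its dual measure is rich and $f_\nu$ has at least two distinct zeros in $J$. Lemma 4 gives (a) and the implication (i)⇒(ii). The implication (iii)⇒(i) is immediate.

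Assume (ii) at $\theta_0$, with nodes $x_j$ and weights $w_j$. Since $y(\theta_0)=\sum_jw_jx_j\in(a,b)$, the point $\theta_0$ is interior to $J$. Put

$$\nu_0=\sum_{j=1}^kw_jM(\theta_0)e^{-\theta_0x_j}\delta_{x_j}.$$

By (2.3), $f_{\nu_0}$ has a zero of multiplicity at least $2k$ at $\theta_0$. Applying $\pi_{k,\theta_0}(\partial)^2$ gives

$$f_{\nu_0}^{(2k)}(\theta_0)=M(\theta_0)\Lambda_{\theta_0}[\pi_{k,\theta_0}^2]>0.$$

Lemma 2(b) excludes other zeros, so $f_{\nu_0}>0$ on $J\setminus\{\theta_0\}$.

We split this zero into $k$ double zeros. For $t=(t_1,\dots,t_k)$, let $(s_1,\dots,s_{2k})=(t_1,t_1,\dots,t_k,t_k)$. Consider the $2k$ smooth equations

$$f_\nu[s_1,\dots,s_j]=0,\qquad 1\le j\le2k,$$

in the masses and locations of a $k$-atomic measure $\nu$. They hold at $\nu_0$ when every $t_i$ equals $\theta_0$. The Jacobian there is nonsingular. A nonzero vector in its kernel would give a nonzero function $\sum_j(A_j+B_j\theta)e^{x_j\theta}$ with a zero of multiplicity $2k$, contrary to Lemma 2(a).

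The implicit function theorem therefore gives solutions $\nu_t$, with $\nu_t\to\nu_0$ as all $t_i\to\theta_0$. Take the $t_i$ distinct and close to $\theta_0$. Then $\nu_t$ has positive masses at distinct points $z_1,\dots,z_k\in(a,b)$, and $f_{\nu_t}$ is positive at the endpoints of $J$. By Lemma 2(b), its zeros in $J$ are exactly the $t_i$, each of multiplicity two. Hence $f_{\nu_t}\ge0$ on $J$.

For a probability vector $q$ with positive entries, define

$$Q=\sum_iq_i\delta_{y(t_i)},\qquad P(\{z_j\})=\nu_t(\{z_j\})\sum_iq_i\frac{e^{t_iz_j}}{M(t_i)}.\tag{2.5}$$

Since $L_{\nu_t}(t_i)=M(t_i)$, the measure $P$ is a probability measure. The dual measure of $(P,Q)$ is $\nu_t$, so $Q$ is optimal by Lemma 1.

The matrix $(e^{t_iz_j})$ is nonsingular by Lemma 2(a). Thus $q\mapsto P$ is an invertible linear map that preserves the sum of the coordinates, and $q$ can be chosen to make $P$ rational.

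Finally, strict concavity of the logarithm shows that any optimal law $Q'$ has $g_{Q'}=g_Q$ at every $z_j$. It therefore has the same dual measure and is supported on the points $y(t_i)$. Nonsingularity gives $Q'=Q$. ∎

## 3. Equivalence with Finite Mixture Estimation

Suppose now that the scaled exponential family associated with $(\phi,\beta)$ exists. This means that, for some positive measure $\mu$,

$$M(\theta)=\int e^{\theta z}\mu(dz),\qquad \theta\in\beta\phi'(S).\tag{3.6}$$

Its members are $\mu_\theta=e^{\theta z}\mu/M(\theta)$, and $\mu_\theta$ has mean $y(\theta)$. Every nondegenerate one-parameter natural exponential family, on the interior of its parameter space, has this form with $\beta=1$. The functional $\Lambda_\theta$ is now expectation under $\mu_\theta$. For $k\le|\operatorname{supp}\mu|$, the polynomial $\pi_{k,\theta}$ is the $k$-th orthogonal polynomial of $\mu_\theta$.

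By (2.2), the average log-likelihood of a mixing law $Q$ is

$$\mathcal L(Q)=\int\log\left(\int\frac{e^{\theta(y)z}}{M(\theta(y))}Q(dy)\right)P(dz)=\beta E[\phi(Z)]-F(Q).\tag{3.7}$$

This identity underlies the equivalence of Banerjee et al. (2004). We write $\mathrm{MLME}_k$ for the maximization of $\mathcal L$ over laws with at most $k$ atoms. When $P$ is an empirical distribution, it is the usual estimation problem.

### 3.1. Exact Equivalence Theorem

We can now say exactly when the restriction to $k$ letters loses nothing.

**Theorem 2** *Assume (3.6). Then $K$ is finite, and*

$$K=\max\{k:\ \text{for some }\theta,\text{ all zeros of }\pi_{k,\theta}\text{ lie in }(a,b)\}.\tag{3.8}$$

*Every source $P$ on $[a,b]$ has a unique optimal law, with at most $\min\{K,|\operatorname{supp}P|\}$ atoms. Moreover:*

*(a) If $k\ge K$, then for every source on $[a,b]$ the optimal law of the unrestricted problem (2.1) is the unique solution of $\mathrm{MLME}_k$.*

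*(b) If $1\le k<K$, there is a finite sample in $(a,b)$, with $k+1$ distinct values, for which no solution of $\mathrm{MLME}_k$ is optimal for (2.1).*

**Proof:** If all nodes at $\theta$ lie in $(a,b)$, then so does their weighted mean $y(\theta)$, and hence $\theta\in J$. The condition in (3.8) always holds for $k=1$, since $\pi_{1,\theta}(z)=z-y(\theta)$. Also, $\mu$ has mass above $b$, because some member of the family has mean greater than $b$.

Suppose that $\mu$ has $N<\infty$ support points. Then $(\mathrm H_{N-1})$ holds. The $N$-nodes are the support points themselves, and one of them exceeds $b$. Thus $k=N$ fails the condition in (3.8), and Theorem 1(a) gives $K\le N-1$. Theorem 1(b), applied for $2\le k\le N-1$, proves (3.8).

If $\mu$ has infinite support, every $(\mathrm H_r)$ holds. It then suffices to show that the condition in (3.8) fails for large $k$. Choose $\epsilon,\delta>0$ such that $\mu_\theta([b+\epsilon,\infty))\ge\delta$ for all $\theta\in J$. Let $z_0$ and $\rho$ be the midpoint and half-length of $[a,b]$. If the $k$-nodes at $\theta$ lie in $[a,b]$, then (2.3) gives

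$$\delta(\rho+\epsilon)^{2k-2}\le\Lambda_\theta[(z-z_0)^{2k-2}]\le\rho^{2k-2}.$$

This bounds $k$, and Theorem 1(b) again proves (3.8).

Let $Q_1$ and $Q_2$ be optimal for $P$. Their average is optimal by convexity and has some number $r\le K$ of atoms. Its function $f_\nu$ has at least $2r$ zeros, so $|\operatorname{supp}P|\ge r$ by Lemma 2(b). Strict concavity and continuity give $g_{Q_1}=g_{Q_2}$ on $\operatorname{supp}P$. Thus $e^{\beta\phi}(g_{Q_1}-g_{Q_2})$ is a combination of $r$ exponentials with at least $r$ zeros. Lemma 2(a) gives $Q_1=Q_2$.

Part (a) now follows from (3.7). For (b), apply Theorem 1(b)(iii) with $k+1$ in place of $k$. A finitely supported source with rational probabilities is the empirical distribution of a finite sample. ∎

In particular, the maximum number of components fitted to data with at most $n$ distinct values in $[a,b]$ is exactly $\min\{n,K\}$. Here, as in rate distortion theory, data may take any values in $[a,b]$. For a discrete family, the extremal sample need not lie in $\operatorname{supp}\mu$. If the data are required to lie there, $K$ remains an upper bound but need not be attained.

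## 4. Alphabet Size vs. Distortion Trade-off

In this section, we evaluate (3.8) for the standard distortions. Let $\Delta=b-a$, and let $h_k$ be the largest zero of the $k$-th Hermite polynomial for the standard normal law. The sequence $h_k$ is strictly increasing, with $h_1=0$, $h_2=1$, $h_3=\sqrt3$ and $h_k^2\sim4k$ (Szegő, 1975).

For squared error, the answer can be given at a prescribed distortion as well as at a prescribed multiplier. Write $R(D)$ for the minimum of $I(Z;\hat Z)$ subject to $E[(Z-\hat Z)^2]\le D$. For a bounded source and $D>0$, this minimum is finite and attained (Csiszár, 1974).

**Theorem 3** *Let $\phi(z)=z^2$.*

*(a) With $\sigma^2=1/(2\beta)$, we have $K=\max\{k:2h_k\sigma<\Delta\}$.*

*(b) For $D>0$, the largest number of letters that a source on $[a,b]$ needs in order to achieve $R(D)$ is $\max\{k:2h_k\sqrt D<\Delta\}$. This is asymptotic to $\Delta^2/(16D)$ as $D\to0$.*

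**Proof:** Here $\mu_\theta=N(y(\theta),\sigma^2)$, whose extreme $k$-nodes are $y(\theta)\pm h_k\sigma$. Theorem 2 gives (a).

Let $y=y(\theta)$ be an atom of an optimal law with dual measure $\nu$. By Lemma 1, the conditional law of $Z$ given $\hat Z=y$ is $e^{\theta z}\nu/M(\theta)$. Since $f_\nu(\theta)=f_\nu'(\theta)=0$ and $f_\nu''(\theta)\ge0$,

$$E[(Z-y)^2\mid\hat Z=y]=\sigma^2-\frac{f_\nu''(\theta)}{M(\theta)}\le\sigma^2.\tag{4.9}$$

If $D\ge\operatorname{Var}Z$, one letter suffices. Otherwise $R(D)>0$, and the convex function $R$ has a subgradient $-\beta<0$ at $D$. A channel achieving $R(D)$ then minimizes (2.1) for this $\beta$ and has distortion exactly $D$. If it uses $k$ letters, (a) and (4.9) give $2h_k\sqrt D\le2h_k\sigma<\Delta$.

Conversely, let $k\ge2$ and $2h_k\sqrt D<\Delta$. Choose $\sigma>\sqrt D$ with $2h_k\sigma<\Delta$, and use the source (2.5). As all $t_i\to\theta_0$, we have $f_{\nu_t}''(t_i)\to f_{\nu_0}''(\theta_0)=0$. By (4.9), the optimal distortion $D'$ tends to $\sigma^2$, so we may assume $D'>D$.

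Contract the source toward the midpoint of $[a,b]$ by the factor $\sqrt{D/D'}$, and replace $\beta$ by $\beta D'/D$. The unique minimizer of (2.1) now has $k$ letters and distortion $D$. Every channel achieving $R(D)$ also minimizes (2.1), so it has these $k$ letters. ∎

For example, $h_{10}<5<h_{11}$. A maximum likelihood Gaussian mixture for data in an interval of length $10\sigma$ therefore has at most ten components, whatever the sample size, and ten can occur.

For Itakura-Saito distortion, $\mu_\theta$ is a gamma law of shape $\beta$. Its nodes are $y(\theta)/\beta$ times the zeros of the Laguerre polynomial $L_k^{(\beta-1)}$. By Theorem 2, $k$ letters can be needed if and only if $b/a$ exceeds the ratio of the largest to the smallest of these zeros.

These formulas have a common asymptotic form. Let $V=1/\phi''$ be the variance function, and let

$$\ell=\int_a^b\frac{dy}{\sqrt{V(y)}}$$

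be the Fisher length of the interval. Consider the six families of Morris (1982), with $v$ denoting the coefficient of $y^2$ in $V$.

| Family | $V(y)$ | $v$ | $s(\rho)$ |
|---|---|---|---|
| Gaussian, Poisson | $1/2,\ \ y$ | $0$ | $\rho^2$ |
| gamma, negative binomial, hyperbolic secant | $y^2,\ \ y+y^2,\ \ 1+y^2$ | $1$ | $\sinh^2\rho$ |
| binomial | $y-y^2$ | $-1$ | $\sin^2\rho$ |

The scaled family exists for all $\beta>0$ in the first five cases, and for integer $\beta$ in the last.

**Theorem 4** *For each of these families and each fixed $[a,b]$, we have $K/\beta\to s(\ell/4)$ as $\beta\to\infty$ through values for which the scaled family exists.*

**Proof:** The scaled family has variance function $V/\beta$. With $y=y(\theta)$, its monic orthogonal polynomials satisfy $\pi_{j+1}=(z-\alpha_j)\pi_j-\gamma_j\pi_{j-1}$, where (Morris, 1982, Section 8)

$$\alpha_j=y+\frac j\beta V'(y),\qquad \gamma_j=\frac j\beta\left(1+v\,\frac{j-1}\beta\right)V(y).$$

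The $k$-nodes are the eigenvalues of the symmetric tridiagonal matrix with diagonal $\alpha_0,\dots,\alpha_{k-1}$ and off-diagonal $\sqrt{\gamma_1},\dots,\sqrt{\gamma_{k-1}}$.

Fix $\rho>0$, with $\rho<\pi/2$ in the binomial case, and put $k=\lfloor\beta s(\rho)\rfloor$. Then $(\mathrm H_k)$ holds. Suppose that $\beta\to\infty$ and $y\to y_0\in[a,b]$. Uniformly for $j<k$, we have $\alpha_j=A(j/\beta)+o(1)$ and $\sqrt{\gamma_j}=B(j/\beta)+o(1)$, where

$$A(x)=y_0+xV'(y_0),\qquad B(x)=\sqrt{x(1+vx)V(y_0)}.$$

The extreme eigenvalues converge to $\min(A-2B)$ and $\max(A+2B)$ over $[0,s(\rho)]$. Gershgorin's theorem gives the outer bounds. For the inner bounds, take Rayleigh quotients of constant or alternating vectors supported on $n$ consecutive indices near $\beta x$. These tend to $A(x)\pm2(1-1/n)B(x)$, and $n$ is arbitrary.

The function $s$ is even and satisfies $(s')^2=4s(1+vs)$ and $s''=2+4vs$. Define

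$$Y(u)=y_0+V'(y_0)s(u/2)+\sqrt{V(y_0)}\,s'(u/2).$$

Then $(A\pm2B)(s(r))=Y(\pm2r)$ for $0\le r\le\rho$. So the convex hull of the nodes converges to $Y([-2\rho,2\rho])$.

Differentiation gives $Y(0)=y_0$, $Y'(0)=\sqrt{V(y_0)}$ and $Y''=V'(Y)/2$. Hence $Y'=\sqrt{V(Y)}$ as long as $Y$ stays in $S$. In other words, $Y$ moves at unit speed in Fisher length.

If $4\rho<\ell$, take $y=y_0$ to be the midpoint of $[a,b]$ in Fisher length. The limiting interval lies in $(a,b)$, so $K\ge k$ for large $\beta$. If $4\rho>\ell$, the limiting interval is not contained in $[a,b]$ for any $y_0$. Compactness of $[a,b]$ and Theorem 1(b) then give $K<k$ for large $\beta$. Finally, let $\rho\to\ell/4$ from each side. This is allowed in the binomial case because there $\ell<\pi$. ∎

Theorem 1 does not require an exponential family. It shows that, on short intervals, the Hermite thresholds apply to every smooth divergence.

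**Theorem 5** *Let $\phi\in C^\infty(S)$ with $\phi''>0$. Let $[a,b]$ vary with $\beta$ inside a fixed compact subset of $S$, and suppose that $\sqrt\beta\,\ell\to\lambda$ as $\beta\to\infty$, where $2h_k<\lambda<2h_{k+1}$. Then $K=k$ for all sufficiently large $\beta$.*

**Proof:** Put $y=y(\theta)$ and $w=(z-y)\sqrt{\beta/V(y)}$. The numbers $\Lambda_\theta[w^j]$ are given by the moment-cumulant polynomials, with first two cumulants $0$ and $1$. For $j\ge3$, the $j$-th cumulant is

$$(\beta/V(y))^{j/2}\beta^{1-j}\psi^{(j)}(\theta/\beta)=O(\beta^{1-j/2}).$$

These moments therefore converge to the standard normal moments, uniformly on $J$. So $(\mathrm H_{k+1})$ holds for large $\beta$. For $r\le k+1$, the extreme $r$-nodes are $y\pm\sqrt{V(y)/\beta}\,(h_r+o(1))$. Also $b-a=\sqrt{V(y)/\beta}\,(\lambda+o(1))$, and both estimates are uniform in $y\in[a,b]$.

Thus the $k$-nodes fit in $(a,b)$ when $y$ is the midpoint, while the $(k+1)$-nodes fit for no $y$. Theorem 1(b), together with the trivial bound $K\ge1$, completes the proof. ∎

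### 4.1. Vector Sources Revisited

In two or more dimensions, boundedness of the data does not in general bound the number of components, even for Gaussians (Polyanskiy & Sellke, 2025, Section 4). The scalar result does, however, hold along every line.

Let the scaled family be a minimal regular exponential family on $\mathbb R^m$, with natural parameter space $\Theta$ and mean space $S$. Fix $\theta_0\in\Theta$ and a unit vector $e$. The laws of $\langle e,Z\rangle$ under $\mu_{\theta_0+te}$ form a regular one-parameter family. The mean space of a regular family is the interior of its convex support (Barndorff-Nielsen, 1978), so this projected family has mean space $\langle e,S\rangle$. Given $[a,b]\subset\langle e,S\rangle$, let $K_e$ be the number (3.8) for the projected family.

**Theorem 6** *Let $P$ have compact support in $S$, with $\langle e,z\rangle\in[a,b]$ on that support. Then any optimal law has at most $K_e$ support points whose natural parameters lie on the line $\theta_0+\mathbb Re$. For squared Euclidean distortion, $K_e$ is the number in Theorem 3(a), and the bound is attained.*

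**Proof:** Define the dual measure $\nu$ as before, and let $\tilde\nu$ be the image of $e^{\langle\theta_0,z\rangle}\nu$ under $z\mapsto\langle e,z\rangle$. Put $\tilde M(t)=M(\theta_0+te)$. Lemma 1 gives $L_{\tilde\nu}\le\tilde M$, with equality at each support point on the line.

Take any $k$ such points $t_1,\dots,t_k$. Then

$$\tilde P(dx)=\frac1k\sum_{i=1}^k\frac{\exp(t_ix)}{\tilde M(t_i)}\,\tilde\nu(dx)$$

is a scalar source on $[a,b]$. For the projected family, the uniform law on the $k$ corresponding means has dual measure $\tilde\nu$, and so it is optimal for $\tilde P$. Hence $k\le K_e$.

For squared Euclidean distortion, the projected family is Gaussian with variance $1/(2\beta)$. Place an extremal scalar source on the corresponding line of means. Orthogonal projection onto this line strictly reduces the distortion of every reproduction point off it, so the optimal law is the scalar one. ∎

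## 5. Related Work

Finiteness of the reproduction alphabet for bounded scalar sources under squared error goes back to Fix (1978) and Rose (1994). Banerjee et al. (2004) stated a Bregman version and proved the equivalence at fixed cardinality. Zou et al. (2027) prove finiteness for analytic generators and characterize the first phase transition of a given source. Theorem 2 instead identifies, for every $k$, when some source on the interval can have $k$ letters.

For mixtures, Lindsay (1983a) bounded the support size by the number of distinct observations. Lindsay (1983b) brought zero counting for exponential families to the problem and gave a quadratic condition that forces a single component. In the Gaussian case, this condition yields the threshold $\Delta=2\sigma$, the case $k=2$ of Theorem 3(a). Uniqueness for samples was studied there and by Lindsay and Roeder (1993), and our uniqueness argument is of the same kind.

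The closest quantitative work is that of Polyanskiy and Wu (2020, Theorems 1 and 3). They obtain range-dependent upper bounds by counting complex zeros, as Dytso et al. (2020) did in a channel capacity problem. They also show that the quadratic order is correct for the number of modes of a Gaussian mixture. To our knowledge, neither the exact worst-case number of components nor its leading constant was known. Han et al. (2026) obtain high-probability bounds in all dimensions for random Gaussian mixture samples with constrained means. Their results concern typical data, while ours concern the worst case.

The argument that places $c$ inside the cone in Lemma 3 is the classical zero count for Chebyshev systems (Karlin & Studden, 1966). Gaussian quadrature has been used to recover a mixing law from its moments (Lindsay, 1989; Wu & Yang, 2020). Here it is applied to a single component of the mixture, and it produces the extremal data.

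## 6. Discussion

Theorem 2 removes the assumption of a known cardinality from the equivalence between scalar rate distortion and mixture estimation. The number (3.8) depends only on the family and the interval. It suffices for every source, and no smaller number does. It concerns global optima, and does not guarantee that EM or alternating minimization will find them.

Two questions remain. Our argument counts the global maxima of $c_Q$, and we do not know whether the same Hermite thresholds govern all local maxima of a Gaussian mixture. It would also be useful to identify the limit of $K/\beta$ on a fixed interval when the variance function is not quadratic.
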